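# The Exact Regret Order of Practical Efficient Global Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical efficient global optimization (EGO) applies expected improvement (EI) to noise-free observations, with a nugget $\epsilon>0$ added to the covariance matrix. Wang et al. bounded its cumulative regret by $\mathcal O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain. In this paper, we improve the bound to $\mathcal O(\sqrt{TD_T\log(e+D_T)})$, where $D_T\le\min\{2\gamma_T,T\}$ is the maximum effective dimension. We then determine the worst-case regret up to constant factors, jointly in $T$ and $\epsilon$ over a wide range of nuggets, for the squared exponential (SE) kernel and all Matérn kernels. For the SE kernel with a fixed nugget, the order is $\sqrt T(\log T)^{d/2}(\log\log T)^{(1-d)/2}$. For Matérn kernels, the nugget $\epsilon=T^{-2}$ is order-optimal and improves polynomially on every fixed nugget. It gives $\Theta(T^{1-\nu/d}\sqrt{\log T})$ for $\nu<d$ and $\Theta((\log T)^{d/(2\nu)})$ for $\nu\ge d$. Finally, on a fixed objective with a unique quadratic minimum, a fixed nugget gives regret $\Theta(\sqrt T)$ for the SE kernel and for $\nu\ge2$.

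## 1 Introduction

Efficient global optimization (EGO) [2] addresses the problem
$$\min_{x\in C}f(x),$$
where $C\subset\mathbb R^d$ is compact and $f$ is a black-box function that can be evaluated exactly. It fits a Gaussian process (GP) to the observations and evaluates $f$ where the expected improvement (EI) is largest. Implementations usually stabilize the covariance matrix by adding a *nugget* $\epsilon>0$ to its diagonal. Following Wang et al. [1], we call this algorithm *practical EGO*.

For $f$ in a reproducing kernel Hilbert space (RKHS), the simple regret of EGO without a nugget was bounded by Bull [3]. The optimal Matérn rate was obtained by Vazquez and Petit [4]. Its cumulative regret $R_T$, however, can be linear. Liu [6] proves this for a class of objectives and attributes an earlier one-dimensional example to a revision of [1]. The upper confidence bound rule (GP-UCB) behaves differently. Given the RKHS radius, it has Matérn regret $\mathcal O(T^{1-\nu/d})$ for $\nu<d$ and $\mathcal O(1)$ for $\nu\ge d$ [4, 5, 6]. These orders are optimal [12].

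For practical EGO with a fixed nugget, the main theorem of [1] is
$$R_T=\mathcal O\big(\sqrt{T\gamma_T\log T}\big).\tag{1}$$
Sharper estimates of $\gamma_T$ are now available [7, 8]. Inserted in (1), they give $\mathcal O(\sqrt T(\log T)^{(d+2)/2}(\log\log T)^{-d/2})$ for the SE kernel and $\mathcal O(T^{\frac{\nu+d}{2\nu+d}}\sqrt{\log T})$ for Matérn kernels. These are the best bounds known to us, and we compare against them. The effect of $\epsilon$ is also studied in [1], through its effect on the upper bound.

Two questions remain: *What is the true order of the regret of practical EGO? Which nugget minimizes it?* Our contributions are three-fold.

- First, we replace $\gamma_T\log T$ in (1) by $D_T\log(e+D_T)$, for every kernel and with no change to the algorithm. For the SE kernel, we gain a factor $\log T/\sqrt{\log\log T}$ over the best bound above, and we prove a matching lower bound.
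- Second, for every Matérn kernel we prove that the worst-case regret has order
$$\Big(\epsilon^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+T^{1-\frac\nu d}\Big)\log^{\frac12}(T/\epsilon)+\log^{\frac d{2\nu}}(T/\epsilon),$$
uniformly over $\exp(-T^\beta)\le\epsilon\le1$, for an explicit $\beta>0$. For fixed $\epsilon$, the upper bound agrees with the one above and the lower bound is new. For $\epsilon=T^{-2}$, the regret is smaller by a power of $T$, and no nugget in $(0,1]$ has a better order.
- Third, we prove $R_T=\mathcal O(\sqrt T)$ for a fixed nugget and a fixed objective under a growth condition. For the SE kernel, this covers every objective in the RKHS with finitely many minimizers. The rate is exact at a quadratic minimum.

Section 2 gives the background. Section 3 presents the regret bounds. Section 4 presents the worst-case lower bounds and the choice of the nugget, and Section 5 concludes. Complete proofs are in the appendices.

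## 2 Background

### 2.1 Gaussian Process

Let $k$ be a kernel with RKHS $\mathcal H$ on $C$ and norm $\|\cdot\|$. Given samples $x_1,\dots,x_t$, write $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$, $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$ and $\mathbf f_t=[f(x_i)]_{i\le t}$. The posterior mean and variance with nugget $\epsilon$ are
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\epsilon I)^{-1}\mathbf f_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\epsilon I)^{-1}\mathbf k_t(x).$$

The SE kernel is $\exp(-\|x-x'\|_2^2/(2l^2))$. The Matérn kernel of smoothness $\nu>0$ is the stationary kernel with unit variance and spectral density proportional to $(2\nu/l^2+\|\xi\|_2^2)^{-\nu-d/2}$. The length scale $l>0$ is fixed.

### 2.2 Expected Improvement

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\tau(z)=z\Phi(z)+\phi(z)$ and $f_t^+=\min_{i\le t}f(x_i)$. Then
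$$EI_t(x)=\sigma_t(x)\,\tau\!\left(\frac{f_t^+-\mu_t(x)}{\sigma_t(x)}\right).$$

**Algorithm 1 (Practical EGO).** Evaluate $f$ at $T_0\ge1$ arbitrary points. In each round $t>T_0$, evaluate $f$ at any $x_t\in\arg\max_{x\in C}EI_{t-1}(x)$.

For a round $t>T_0$, we abbreviate
$$s_t=\sigma_{t-1}(x_t),\qquad z_t=\frac{f_{t-1}^+-\mu_{t-1}(x_t)}{s_t},\qquad E_t=EI_{t-1}(x_t)=s_t\tau(z_t).$$

### 2.3 Additional Background

Let $f^*=\min_Cf$, $r(x)=f(x)-f^*$, $r_t=r(x_t)$ and $R_T=\sum_{t\le T}r_t$. The maximum information gain [9] and the maximum effective dimension [7] are
$$\gamma_T=\sup\tfrac12\log\det(I+\mathbf K/\epsilon),\qquad D_T=\sup\operatorname{tr}\big(\mathbf K(\mathbf K+\epsilon I)^{-1}\big).$$
Both suprema are over Gram matrices of at most $T$ points, with repetitions allowed. Since $y/(1+y)\le\min\{\log(1+y),1\}$, we have $D_T\le\min\{2\gamma_T,T\}$.

We also need a local measure of complexity. For $\mathcal G\subset\mathcal H$ and $A\subset C$, let $m_{\mathcal G}(A,\delta)$ be the least rank of a linear map $\Pi:\mathcal H\to\mathbb R^A$ such that $|g-\Pi g|\le\delta$ on $A$ for all $g\in\mathcal G$. We write $m(A,\delta)$ when $\mathcal G$ is the unit ball.

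## 3 Regret Bound

### 3.1 Assumptions and Preliminary Results

**Assumption 3.1.** The set $C$ is compact, $k$ is continuous with $k(x,x)=1$, and $\|f\|\le B$ for some $B>0$. Also, $0<\epsilon\le1$ and $T\ge16$. In statements about SE and Matérn kernels, $C=[0,1]^d$.

Throughout, $L=\log(T/\epsilon)$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ and the generic positive constants $c,K$ depend only on $B$, $k$, $d$ and $T_0$. Define
$$\|g\|_t^2=\|g\|^2+\epsilon^{-1}\sum_{i\le t}g(x_i)^2,\qquad\mathcal G_t=\{g\in\mathcal H:\|g\|_t\le1\}.$$

The next lemma takes the place of the usual bound on $\sum_ts_t$ by the information gain. It holds for any sequence of sample points.

**Lemma 3.2.** Let $t_0<t_1<\dots<t_n\le T$, $s>0$ and $M\ge1$. Suppose that, for all $1\le i\le n$,
$$x_{t_i}\in A,\qquad\sigma_{t_i-1}(x_{t_i})\ge s,\qquad\sigma_{t_0}(x_{t_i})\le Ms.$$
Then
$$n\le6M^2\Big(1+\frac\epsilon{s^2}\Big)\min\Big\{D_T,\ m_{\mathcal G_{t_0}}\Big(A,\frac s{4M}\Big)\Big\}.$$

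Counting large posterior variances by a determinant is a known device [5], and it is combined with approximation widths in [4]. Here, the additional hypothesis on $\sigma_{t_0}$ lets us avoid the logarithm contained in $\gamma_T$.

### 3.2 Instantaneous Regret Bound

Call a round $t>T_0$ an *exploitation round* if $z_t>2B+1$, and an *exploration round* otherwise. Put $b=2B+2$ and $v_t=r_t+s_t$.

**Lemma 3.3.** The following hold, with constants depending only on $B$.

1. Every round $T_0<t\le T$ has $E_t\ge\lambda_T:=\tau(-B)\sqrt{\epsilon/T}$.
2. The exploitation rounds have total regret $\mathcal O(1)$. For any $\lambda>0$, at most $\mathcal O(\log(e+1/\lambda))$ of them have $E_t\ge\lambda$.
3. Every exploration round has $E_t\le bs_t$ and $v_t\le\big(b_1+\sqrt{2\log(bs_t/E_t)}\big)s_t$, for a constant $b_1$.
4. There is a constant $M_B$ such that, in every exploration round, $\sigma_{t-1}(x)\le M_Bs_t$ for all $x$ with $r(x)\le2v_t$.

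**Proof Sketch for Lemma 3.3.** An exploitation round reduces $f_t^+-f^*$ by a fixed proportion. In an exploration round, $E_t$ decays like a Gaussian density in the negative part of $z_t$, which gives part 3. For part 4, a point with comparable regret and much larger uncertainty would have a larger EI than $x_t$.

**Remark (Earlier ideas).** Part 1 is the key observation of [1]. Parts 2 and 3 adapt estimates in [1, 3, 10]. Part 4 says that EGO nearly maximizes the uncertainty over a sublevel set of $f$, which supplies the last hypothesis of Lemma 3.2. Liu [6, Lemma 6] uses a related comparison between two queries of GP-UCB without a nugget.

### 3.3 Cumulative Regret Bound

We call the numbers $\rho_i=(2B+1)2^{-i}$, $i\ge1$, *levels*. An exploration round has level $\rho$ if $\rho<v_t\le2\rho$. Since $0<v_t\le2B+1$, it has exactly one level.

Let $n(A,\rho,\lambda)$ be the number of exploration rounds $t\le T$ of level $\rho$ with $x_t\in A$ and $E_t\ge\lambda$. Put $\zeta(y)=\sqrt{\log(e+y)}$.

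**Lemma 3.4.** If $\rho<\lambda/(2b)$, then $n(A,\rho,\lambda)=0$. In general, with $\zeta=\zeta(\rho/\lambda)$ and constants depending only on $B$,
$$n(A,\rho,\lambda)\lesssim\min\{D_T,\,m(A,c\rho/\zeta)\}\Big(\log(2\zeta)+\frac{\epsilon\zeta^2}{\rho^2}\Big).\tag{2}$$
For a Matérn kernel and a cube $Q\subset C$ of side $h$,
$$n(Q,\rho,\lambda)\lesssim\big(1+h^d\rho^{-d/\nu}\big)\,\zeta^{d/\nu}\Big(1+\frac{\epsilon\zeta^2}{\rho^2}\Big),\tag{3}$$
with a constant that also depends on the kernel and $d$. For the SE kernel, (3) holds for every $\nu>0$, with a constant depending on $\nu$.

Summing over the levels gives the improvement of (1).

**Theorem 3.5.** For every kernel, with a constant depending only on $B$ and $T_0$,
$$R_T\lesssim\sqrt{\epsilon TD_T\log(e+D_T)}+D_T\log L.$$
In particular, for a fixed nugget, $R_T=\mathcal O\big(\sqrt{TD_T\log(e+D_T)}\big)$.

**Theorem 3.6.** For the SE kernel,
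$$R_T\lesssim\sqrt{\epsilon T}\,L^{d/2}(\log L)^{(1-d)/2}+(\log L)^{d+1}.\tag{4}$$
For the Matérn kernel with any $\nu>0$,
$$R_T\lesssim Ta\sqrt L+L^{d/(2\nu)},\qquad a:=\max\Big\{(\epsilon/T)^{\frac\nu{2\nu+d}},\,T^{-\frac\nu d}\Big\}.\tag{5}$$

Section 4 shows that these bounds are attained by objectives that depend on $T$. On a fixed objective, the regret can be much smaller, because rounds of level $\rho$ lie in $\{r\le2\rho\}$.

**Theorem 3.7.** Fix $\epsilon$ and $f$, and suppose that the set $X^*$ of global minimizers is finite. The constants below may depend on $\epsilon$ and $f$.

1. For the SE kernel, $R_T=\mathcal O(\sqrt T)$.
2. For a Matérn kernel, $R_T=\mathcal O(\sqrt T)$ provided that $r(x)\ge c_0\operatorname{dist}(x,X^*)^\alpha$ on $C$ for some $c_0>0$ and $0<\alpha\le\nu$.
3. Let the kernel be SE, or Matérn with $\nu\ge2$. If $c_0\|x-x^*\|_2^2\le r(x)\le c_1\|x-x^*\|_2^2$ on $C$ for some $x^*\in C$ and $c_0,c_1>0$, then every run has $R_T=\Theta(\sqrt T)$.

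## 4 Effect of the Nugget

Let $\mathcal R_T(\epsilon)$ be the supremum of $R_T$ over $\|f\|\le B$, over initial designs of size $T_0$, and over tie-breaking rules. The lower bounds below hold for every initial design and every tie-breaking rule. The thresholds on $T$ do not depend on $\epsilon$.

**Theorem 4.1.** For the SE kernel, all large $T$ and all $\epsilon\in[1/T,1]$,
$$\mathcal R_T(\epsilon)\asymp\sqrt{\epsilon T}\,(\log T)^{d/2}(\log\log T)^{(1-d)/2}.$$

**Theorem 4.2.** For a Matérn kernel, put $\beta=\nu/(4\nu+6d)$ and $\bar L=\min\{L,T^\beta\}$. For all large $T$ and all $\epsilon\in(0,1]$,
$$\mathcal R_T(\epsilon)\gtrsim Ta\sqrt{\bar L}+\bar L^{d/(2\nu)}.\tag{6}$$
Consequently, uniformly over $\exp(-T^\beta)\le\epsilon\le1$,
$$\mathcal R_T(\epsilon)\asymp\Big(\epsilon^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}}+T^{1-\frac\nu d}\Big)\sqrt L+L^{d/(2\nu)}.$$

**Proof Sketch for Theorems 4.1 and 4.2.** Any $T$ samples leave a point whose posterior standard deviation is at least some $a_0$. We take $f$ to be a plateau with a narrow well of depth $\Delta=Za_0$. Then the maximum of EI stays above $\Delta e^{-2Z^2}$. Lemmas 3.2–3.4 show that the well sustains such values for only $o(T)$ rounds, as long as $Z^2$ is a small multiple of $\log L$ (SE) or of $\bar L$ (Matérn). Each remaining round costs order $\Delta$. A plateau construction is also used in [11], for the simple regret of Thompson sampling.

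**Corollary 4.3.** For a Matérn kernel and large $T$,
$$\inf_{0<\epsilon\le1}\mathcal R_T(\epsilon)\asymp\mathcal R_T(T^{-2})\asymp\begin{cases}T^{1-\nu/d}\sqrt{\log T},&\nu<d,\\(\log T)^{d/(2\nu)},&\nu\ge d.\end{cases}$$
For the SE kernel, $\mathcal R_T(T^{-2})\lesssim(\log\log T)^{d+1}$. The same upper bounds hold without knowledge of $T$ if round $t$ uses the matrix $\mathbf K_{t-1}+t^{-3}I$.

**Remark (Choice of the nugget).** For Matérn kernels, both $\epsilon=1$ and $\epsilon=\exp(-T^\beta)$ are worse than $\epsilon=T^{-2}$ by a power of $T$. Thus the non-monotone dependence on $\epsilon$ that [1] found in an upper bound is present in the worst-case regret itself. With the best nugget, EGO exceeds the optimal regret of any algorithm by a factor of exact order $(\log T)^{\min\{1,d/\nu\}/2}$. It does not need to know $B$.

## 5 Conclusions

We have replaced the information gain by the effective dimension in the regret bound of practical EGO. We have also found the exact worst-case order for SE and Matérn kernels, and an order-optimal nugget for Matérn kernels.

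We do not claim matching bounds for $\epsilon<1/T$ with the SE kernel, or for $\epsilon<\exp(-T^\beta)$ with Matérn kernels. As in [1], the analysis assumes exact arithmetic, exact maximization of EI and a fixed kernel, and its constants grow exponentially in $B^2$.

## Appendix A: Background

We use the following published facts. Each $g\in\mathcal H$ extends with the same norm to the RKHS on $\mathbb R^d$.

**(F1)** [13] The Matérn RKHS on $\mathbb R^d$ is $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. The SE RKHS embeds continuously in this space for every $\nu>0$.

**(F2)** [14] Let $Q$ be a cube of side $h\le1$, and let $\Pi_Q$ be the $L^2(Q)$ projection onto the polynomials of degree less than $\nu+d/2$. The Bramble–Hilbert lemma and Sobolev embedding give
$$\|g-\Pi_Qg\|_{L^\infty(Q)}\lesssim h^\nu|g|_Q.$$
Here $|g|_Q$ is the Sobolev–Slobodeckij seminorm of order $\nu+d/2$ on $Q$. For cubes with disjoint interiors, $\sum_Q|g|_Q^2\lesssim\|g\|^2_{H^{\nu+d/2}}$.

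**(F3)** [15] Let $\omega(x)=\exp(-\|x\|_2^2/(2l^2))$. The functions $\omega(x)x^{\mathbf j}/(l^{|\mathbf j|}\sqrt{\mathbf j!})$, $\mathbf j\in\mathbb N_0^d$, form an orthonormal basis of the SE RKHS on $\mathbb R^d$. The elements of this RKHS are real analytic.

**(F4)** [16, Theorem 6.4] If $g_1,g_2$ are continuous subanalytic functions on a compact subanalytic set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^\alpha$ for some $c,\alpha>0$. This is the Łojasiewicz inequality.

Divide a cube $Q\subset C$ of side $h$ into equal cubes of side at most $c\delta^{1/\nu}$, and apply (F1) and (F2) to each. This gives
$$m(Q,\delta)\lesssim1+h^d\delta^{-d/\nu}\tag{7}$$
for Matérn kernels, and for the SE kernel with any $\nu>0$.

Let $\mathcal P_q$ denote the polynomials of degree at most $q$ in each variable. Let $\omega_0=\min_C\omega>0$, and let $\|\cdot\|_\infty$ be the supremum norm on $C$.

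**Lemma A.1.** For the SE kernel, the following hold.

1. For $y\ge e$, there are $q\lesssim y/\log y$ and a linear map $g\mapsto P_g\in\mathcal P_q$ with $\|g-\omega P_g\|_\infty\le e^{-y}\|g\|$. Hence $m(C,e^{-y})\lesssim(y/\log y)^d$.
2. There is $K_1\ge1$ such that $\|\omega P\|\le e^{K_1q\log q}\|P\|_\infty$ for all $q\ge2$ and $P\in\mathcal P_q$.

*Proof.* Truncate the expansion in (F3) at total degree $q$. By Cauchy–Schwarz, the squared error on $C$ is at most
$$\|g\|^2\sum_{n>q}\frac{(d/l^2)^n}{n!}\le\|g\|^2e^{d/l^2}\Big(\frac{ed}{l^2(q+1)}\Big)^{q+1}.$$
For $q=\lceil Ky/\log y\rceil$ we have $q\ge K\sqrt y$. The right side is therefore at most $\|g\|^2e^{-2y}$ when $K$ is large.

For part 2, expand $P$ in products of Chebyshev polynomials shifted to $[0,1]$. Each coefficient is at most $2^d\|P\|_\infty$ in absolute value. The absolute values of the monomial coefficients of the $j$th shifted Chebyshev polynomial sum to at most $6^j$. Hence those of $P$ sum to at most $e^{Kq}\|P\|_\infty$. Each monomial of $\mathcal P_q$ satisfies $\|\omega x^{\mathbf j}\|\le l^{|\mathbf j|}\sqrt{\mathbf j!}\le e^{Kq\log q}$. ∎

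## Appendix B: Preliminary Results

The first two lemmas are standard.

**Lemma B.1.** The posterior covariance after $t$ samples is the reproducing kernel of $(\mathcal H,\|\cdot\|_t)$. Moreover,
$$\sigma_t(x)=\max_{g\in\mathcal G_t}|g(x)|,\qquad|f(x)-\mu_t(x)|\le B\sigma_t(x),\qquad\sqrt{\frac\epsilon{t+\epsilon}}\le\sigma_t(x)\le1.$$

*Proof.* Let $Sg=[g(x_i)]_{i\le t}$ and $V=I+\epsilon^{-1}S^*S$. Then $\|g\|_t^2=\langle g,Vg\rangle$ and $V^{-1}=I-S^*(\mathbf K_t+\epsilon I)^{-1}S$. The posterior covariance is therefore $\langle k(\cdot,x),V^{-1}k(\cdot,x')\rangle$. This proves the first claim and the formula for $\sigma_t$.

Next, $f-\mu_t=V^{-1}f$, and $\|V^{-1}f\|_t^2=\langle f,V^{-1}f\rangle\le B^2$. Finally, $g=k(\cdot,x)$ has $g(x)=1$ and $\|g\|_t^2\le1+t/\epsilon$. ∎

**Lemma B.2.** The function $\tau$ is positive and increasing, and $z\le\tau(z)\le\max\{z,0\}+1$. For $u,y\ge0$,
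$$\tau(-u)\le e^{-u^2/2},\qquad\tau(-y-u)\ge\tfrac16e^{-(y+1)^2-u^2}.$$

*Proof.* The first claims follow from $\tau(z)=\mathbb E\max\{z+\xi,0\}$, with $\xi$ standard normal. The definition gives $\tau(-u)\le\phi(u)$. Finally,
$$\tau(-y-u)=\int_0^\infty w\,\phi(y+u+w)\,dw\ge\tfrac12\phi(y+u+1),$$
and $(y+u+1)^2/2\le(y+1)^2+u^2$. ∎

**Proof of Lemma 3.2.** Let $G$ be the posterior covariance matrix of $x_{t_1},\dots,x_{t_n}$ after $t_0$ samples. Put $\eta=\epsilon+s^2$ and $X=ns^2/\eta$. Let $y_1\ge\dots\ge y_n$ be the eigenvalues of $G/\eta$, and put $Y=\sum_jy_j/(1+y_j)$.

Successive Gaussian conditioning gives $\det(I+G/\eta)=\prod_i(1+w_i^2/\eta)$. Here $w_i^2$ is the variance at $x_{t_i}$ given the first $t_0$ samples with noise variance $\epsilon$, and given $x_{t_1},\dots,x_{t_{i-1}}$ with noise variance $\eta$. Removing observations or increasing their noise cannot reduce a posterior variance, so $w_i\ge s$. Since $s^2/\eta\le1$,
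$$\sum_j\log(1+y_j)\ge n\log(1+s^2/\eta)\ge X/2.$$

The last hypothesis gives $\sum_jy_j\le M^2X$. By $\log(1+y)\le y/\sqrt{1+y}$ and Cauchy–Schwarz,
$$\sum_j\log(1+y_j)\le\Big(\sum_jy_j\Big)^{1/2}Y^{1/2}\le M\sqrt{XY}.$$
Hence $X\le4M^2Y$.

The matrix $G$ is dominated by the prior Gram matrix, and $\eta\ge\epsilon$. Thus $Y\le D_T$, which proves the first bound.

For the second, let $\delta=s/(4M)$, and let $\Pi$ attain $m=m_{\mathcal G_{t_0}}(A,\delta)$. By Lemma B.1, $G=SS^*$, where $S:(\mathcal H,\|\cdot\|_{t_0})\to\mathbb R^n$ evaluates at the $n$ points. The map $g\mapsto[\Pi g(x_{t_i})]_i$ has rank at most $m$, and its squared Hilbert–Schmidt distance from $S$ is at most $n\delta^2$. The Eckart–Young theorem gives
$$\sum_{j>m}y_j\le n\delta^2/\eta=X/(16M^2).$$
Thus $X\le4M^2m+X/4$, and $X\le6M^2m$. ∎

## Appendix C: Instantaneous Regret Bound Proof

**Proof of Lemma 3.3.** Write $r_t^+=f_t^+-f^*$. By Lemma B.1, $f_{t-1}^+-\mu_{t-1}(x)\ge r_{t-1}^+-r(x)-B\sigma_{t-1}(x)$. Since $x_t$ maximizes EI,
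$$E_t\ge\sigma_{t-1}(x)\,\tau\Big(-B-\frac{r(x)}{\sigma_{t-1}(x)}\Big)\qquad\text{for all }x\in C.\tag{8}$$

*Part 1.* At a minimizer $x^*$, (8) gives $E_t\ge\tau(-B)\sigma_{t-1}(x^*)\ge\lambda_T$. From $\tau(z)\ge z$, we also get $E_t\ge r_{t-1}^+-B\sigma_{t-1}(x^*)$. Eliminating $\sigma_{t-1}(x^*)$ as in [3] gives
$$r_{t-1}^+\le c_BE_t,\qquad c_B=1+B/\tau(-B).\tag{9}$$

*Part 2.* If $z_t>2B+1$, then
$$f_{t-1}^+-f(x_t)\ge(z_t-B)s_t\ge\tfrac12(z_t+1)s_t\ge\tfrac12E_t.$$
Thus $E_t\le2r_{t-1}^+$. By (9), also $r_t=r_t^+\le(1-\frac1{2c_B})r_{t-1}^+$. Since $r_t^+$ never increases, the $j$th exploitation round has $r_{t-1}^+\le2B(1-\frac1{2c_B})^{j-1}$. Both claims follow.

*Part 3.* Let $u=\max\{-z_t,0\}$. Since $z_t\le2B+1$, Lemma B.2 gives
$$E_t\le bs_te^{-u^2/2}.\tag{10}$$
Also, $r_t=f(x_t)-f_{t-1}^++r_{t-1}^+\le(u+B)s_t+c_Bbs_t$. With $b_1=B+1+c_Bb$, we obtain
$$v_t\le(u+b_1)s_t.\tag{11}$$
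Solving (10) for $u$ proves the claim.

*Part 4.* Let $r(x)\le2v_t$ and $\sigma=\sigma_{t-1}(x)$. Suppose $\sigma\ge4b_1s_t$. Then (11) gives $r(x)/\sigma\le(u+1)/2$. By (8) and Lemma B.2,
$$E_t\ge\sigma\,\tau\big(-B-\tfrac12-\tfrac u2\big)\ge\tfrac16\sigma e^{-(B+2)^2-u^2/4}.$$
Comparison with (10) gives $\sigma\le6be^{(B+2)^2}s_t$. Take $M_B=\max\{4b_1,6be^{(B+2)^2}\}$. ∎

## Appendix D: Cumulative Regret Bound Proof

**Proof of Lemma 3.4.** A counted round has $\lambda\le bs_t\le2b\rho$, which proves the first claim. By Lemma 3.3(3), it also has $\rho<v_t\le K\zeta s_t$. We may therefore split the counted rounds into classes
$$s<s_t\le2s,\qquad s=2^{-j}\rho,\qquad1\le2^j\le2K\zeta.$$

Let $t_1$ be the first round of a class. Every round $t$ of the class has $r(x_t)\le2\rho\le2v_{t_1}$. Lemma 3.3(4) gives $\sigma_{t_1-1}(x_t)\le2M_Bs$. Apply Lemma 3.2 with $t_0=t_1-1$ and $M=2M_B$. Since $\mathcal G_{t_0}$ lies in the unit ball, the size of the class is
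$$\lesssim(1+4^j\epsilon/\rho^2)\min\{D_T,\,m(A,c2^{-j}\rho)\}.$$
Summing over $j$ proves (2). For (3), use (7) to bound the last factor by $K(1+h^d\rho^{-d/\nu})2^{jd/\nu}$, and sum the geometric series. ∎

We record two estimates that are used repeatedly. Sums over $\rho$ run over levels. Since $\zeta(2^iy)^2\le(i+1)\zeta(y)^2$, for fixed $p>0$ and $p'\ge0$ we have
$$\sum_{\rho\ge\rho_*}\rho^{-p}\zeta(\rho/\lambda)^{p'}\lesssim\rho_*^{-p}\zeta(\rho_*/\lambda)^{p'}.\tag{12}$$
Let $R(\rho)$ be the total regret of the exploration rounds $t\le T$ of level $\rho$. By Lemma 3.3, for any $\rho_*>0$,
$$R_T\lesssim1+T\rho_*+\sum_{\rho\ge\rho_*}R(\rho),\qquad R(\rho)\le2\rho\,n(C,\rho,\lambda_T).\tag{13}$$
Every level satisfies $\zeta(\rho/\lambda_T)^2\lesssim L$.

**Proof of Theorem 3.5.** Put $\ell=\log(e+D_T)$ and $\rho_*=\sqrt{\epsilon D_T\ell/T}$. Then $\zeta(\rho_*/\lambda_T)^2\lesssim\ell$. By (2), (12) and (13),
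$$R_T\lesssim1+T\rho_*+D_T\log L+\frac{\epsilon D_T\ell}{\rho_*}.$$
The last term equals $T\rho_*$, and $D_T\ge1/2$. This proves the first claim.

For fixed $\epsilon$, we have $\log L=\mathcal O(\log\log T)$. Since $y/\log(e+y)$ is increasing and $D_T\le T$,
$$D_T\log L\le\sqrt{D_T\ell}\,\sqrt{T/\log T}\,\log L=\mathcal O\big(\sqrt{TD_T\ell}\big).\qquad∎$$

The case $\nu=d$ of Theorem 3.6 needs one more lemma. It is a variant of Liu's summation lemma [6, Lemma 7], and the proof uses the same subcube argument.

**Lemma D.1.** Let the kernel be Matérn with $\nu=d$, and fix $\kappa>0$. For a closed dyadic cube $Q\subset C$ of volume $|Q|$, put $w_Q=\sup\{r(x):x\in Q,\ r(x)\le\kappa|Q|\}$, with $\sup\emptyset=0$. Then $\sum_Qw_Q\lesssim1+\kappa$, where the sum is over all generations.

*Proof.* Let $P_Q=\Pi_Qf-f^*$ and $e_Q=\|r-P_Q\|_{L^\infty(Q)}$. By (F2) and Cauchy–Schwarz, the $h^{-d}$ cubes of side $h$ satisfy $\sum e_Q\lesssim h^dh^{-d/2}$. This is summable over generations. Hence the cubes with $w_Q\le8e_Q$ contribute $\mathcal O(1)$.

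Any other cube has $\|P_Q\|_{L^\infty(Q)}\ge\frac78w_Q$. By Markov's inequality for polynomials, there is a dyadic subcube $Q'$ on which $|P_Q|\ge\frac12\|P_Q\|_{L^\infty(Q)}$, and which lies exactly $j_0$ generations below $Q$. The number $j_0\ge1$ depends only on $d$. Then $r\ge w_Q/4$ on $Q'$.

For any finite family of these cubes,
$$\sum_Qw_Q=2^{j_0d}\int_C\ \sum_{Q:\,x\in Q'}\frac{w_Q}{|Q|}\,dx.$$
Fix $x$ outside all dyadic boundaries. The cubes in the inner sum are nested. Let $Q_0$ be the smallest. Those fewer than $j_0$ generations above $Q_0$ contribute at most $j_0\kappa$.

Each remaining cube $Q$ has $Q_0\subset Q'$. Since $w_{Q_0}>0$, the cube $Q_0$ contains a point with $r\le\kappa|Q_0|$. Hence $w_Q\le4\kappa|Q_0|$. These cubes contribute at most $4\kappa\sum|Q_0|/|Q|\le8\kappa$. ∎

**Proof of Theorem 3.6.** *SE kernel.* Put $D=(L/\log L)^d$ and $\rho_*=\sqrt{\epsilon D(\log L)/T}$. Then $\zeta(\rho_*/\lambda_T)^2\lesssim\log L$. At a level $\rho_i\ge\rho_*$, Lemma A.1(1) gives
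$$m(C,c\rho_i/\zeta)\lesssim\min\{D,(i+\log L)^d\}.$$
By (2), (12) and (13),
$$R_T\lesssim1+T\rho_*+\log L\sum_{i\ge1}2^{-i}(i+\log L)^d+\frac{\epsilon D\log L}{\rho_*}.$$
This gives (4).

*Matérn kernel.* At level $\rho_i$, partition $C$ into dyadic cubes of side $h_i=2^{-\lceil i/\nu\rceil}$, so that $h_i^\nu\asymp\rho_i$. Let $W_i$ be the sum over these cubes of $\sup\{r(x):x\in Q,\ r(x)\le2\rho_i\}$. Then $W_i\lesssim\rho_i^{1-d/\nu}$. Applying (3) to each cube gives
$$R(\rho_i)\lesssim W_iL^{d/(2\nu)}+\epsilon L^{1+d/(2\nu)}\rho_i^{-1-d/\nu}.$$
Take $\rho_*=a\sqrt L$. Over $\rho_i\ge\rho_*$, the second terms sum to $\mathcal O(\epsilon a^{-1-d/\nu}\sqrt L)$. This is $\mathcal O(Ta\sqrt L)$, because $a^{2+d/\nu}\ge\epsilon/T$. For the first terms, there are three cases.

- If $\nu<d$, they sum to $\mathcal O(a^{1-d/\nu}\sqrt L)$. This is $\mathcal O(Ta\sqrt L)$, because $a^{-d/\nu}\le T$.
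- If $\nu>d$, then $\sum_iW_i\lesssim1$.
- If $\nu=d$, each generation of cubes serves $d$ levels, and $2\rho_i\le2^{d+1}(2B+1)h_i^d$. Lemma D.1 gives $\sum_iW_i\lesssim1$.

Now (13) gives (5). ∎

**Proof of Theorem 3.7.** For the SE kernel, (F3) and (F4) give $r(x)\ge c_0\operatorname{dist}(x,X^*)^\alpha$ for some $c_0,\alpha>0$, and we may use (3) with $\nu=\alpha$. So in all cases the growth condition holds with some $\alpha\le\nu$.

The set $\{r\le2\rho\}$ is covered by $|X^*|$ cubes in $C$ of side $h\lesssim\rho^{1/\alpha}$. For these cubes, $h^d\rho^{-d/\nu}\lesssim1$. By (3),
$$n(C,\rho,\lambda)\lesssim\rho^{-2}\zeta(\rho/\lambda)^{2+d/\nu}.\tag{14}$$
Use (12) and (13) with $\rho_*=\lambda_T$. This gives $R_T\lesssim T\lambda_T+1/\lambda_T=\mathcal O(\sqrt T)$, which proves all three upper bounds.

For the lower bound in part 3, let $\mathbf e$ be the first coordinate vector, and let $g(x)=\omega(x)\langle x-x^*,\mathbf e\rangle$. By (F1) or (F3), $g\in\mathcal H$. Since $g^2\le r/c_0$, there is $K\ge4$ such that
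$$\|g\|_t^2\le K(1+R_T)=:h^{-2}\qquad\text{for all }t\le T.$$
As $h\le1/2$, one of the points $y=x^*\pm h\mathbf e$ lies in $C$. Lemma B.1 gives $\sigma_t(y)\ge\omega_0h^2$, while $r(y)\le c_1h^2$. By (8), every round $T_0<t\le T$ has
$$E_t\ge\lambda:=\omega_0h^2\tau(-B-c_1/\omega_0).$$
Counting these rounds with Lemma 3.3(2), (14) and (12) yields
$$T-T_0\lesssim\log(e+1/\lambda)+\sum_{\rho\ge\lambda/(2b)}n(C,\rho,\lambda)\lesssim\lambda^{-2}\lesssim(1+R_T)^2.\qquad∎$$

## Appendix E: Proof of Nugget Effect

The upper bounds in Theorems 4.1 and 4.2 follow from Theorem 3.6. Indeed, for $\epsilon\ge1/T$, we have $L\asymp\log T$ and the first term of (4) dominates. For $\epsilon\ge\exp(-T^\beta)$, we have $\bar L\asymp L$.

It remains to prove the lower bounds. Every $o(\cdot)$ below is uniform in $\epsilon$, the initial design and the tie-breaking rule.

**Lemma E.1.** Let $Z$ exceed a constant depending only on $B$. If $r\le\Delta$ on $C$ and $\|\sigma_{t-1}\|_\infty\ge\Delta/Z$, then $E_t\ge\Delta e^{-2Z^2}$.

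*Proof.* By (8) and Lemma B.2,
$$E_t\ge\frac\Delta Z\tau(-B-Z)\ge\frac\Delta{6Z}e^{-(B+1)^2-Z^2}.\qquad∎$$

**Proof of Theorem 4.1.** Let $q=\lfloor L/(4K_1\log L)\rfloor$ and $N=(q+1)^d\asymp(L/\log L)^d$. For large $T$, Lemma A.1(2) gives
$$\|\omega P\|\le e^{L/4}\|P\|_\infty\qquad\text{for all }P\in\mathcal P_q.\tag{15}$$

*Step 1: every design leaves uncertainty.* For any $t\le T$ samples, we claim that some $P\in\mathcal P_q$ has $\|P\|_\infty=1$ and $\sum_iP(x_i)^2\le T/N$. The argument is a standard one from optimal design [17].

The claim is clear if a nonzero element of $\mathcal P_q$ vanishes at all the samples. Otherwise, choose a basis $P_1,\dots,P_N$ that is orthonormal for the inner product $\sum_iP(x_i)P'(x_i)$. Some sample point $y$ has $\sum_jP_j(y)^2\ge N/T$. The polynomial
$$\frac{\sum_jP_j(y)P_j}{\sum_jP_j(y)^2}$$
equals $1$ at $y$, and its sum of squares over the samples is at most $T/N$. Dividing by its supremum norm proves the claim.

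By (15), $\|\omega P\|_t^2\le e^{L/2}+e^L/N\le2e^L/N$ for large $T$. Lemma B.1 gives
$$\|\sigma_t\|_\infty\ge a_0:=\omega_0\sqrt{\epsilon N/(2T)}\qquad\text{for all }t\le T.$$

*Step 2: the objective.* Put
$$Z^2=\frac{\log N}{8d+16},\qquad\Lambda=e^{2Z^2},\qquad\Delta=Za_0.$$
Then $\Lambda^{2d+4}=\sqrt N$ and $\log(\Lambda^2/\Delta)\lesssim L$. Write the $j$th coordinate of $x$ as $(1-\cos\vartheta_j)/2$, with $\vartheta_j\in[0,\pi]$, and define
$$f(x)=-\Delta\,\omega(x)\prod_{j=1}^d\left(\frac{\sin((q+1)\vartheta_j/2)}{(q+1)\sin(\vartheta_j/2)}\right)^2.$$
Each factor is a normalized Fejér kernel. It is a polynomial of degree $q$ in $\cos\vartheta_j$, with values in $[0,1]$. Thus $f^*=f(0)=-\Delta$ and $r\le\Delta$. By (15),
$$\|f\|\le\Delta e^{L/4}\lesssim Z\sqrt Ne^{-L/4},$$
which is at most $B$ for large $T$.

Let $W=\{x:\vartheta_j\le2\pi/(q+1)\text{ for all }j\}$. Since $\sin(\vartheta/2)\ge\vartheta/\pi$, we have $r\ge3\Delta/4$ outside $W$. By Step 1 and Lemma E.1,
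$$E_t\ge\Delta/\Lambda\qquad\text{for all }T_0<t\le T.\tag{16}$$
In particular, there are only $\mathcal O(L)$ exploitation rounds up to time $T$.

*Step 3: the uncertainty soon becomes $\mathcal O(\Delta)$.* We count the rounds with $E_t\ge\Delta$. Only the $\mathcal O(L)$ levels $\rho\ge\Delta/(2b)$ occur. At each of them, Lemma A.1(1) gives $m(C,c\rho/\zeta)\lesssim N$. By (2) and (12), the count is
$$\lesssim L+NL^2+N\epsilon/\Delta^2\lesssim NL^2+T/Z^2=o(T).$$
Hence some round $t_0+1=o(T)$ has $E_{t_0+1}<\Delta$. At any $x$ with $\sigma_{t_0}(x)\ge\Delta$, (8) gives $\sigma_{t_0}(x)\tau(-B-1)<\Delta$. Therefore
$$\|\sigma_{t_0}\|_\infty\le K_2\Delta,\qquad K_2=1/\tau(-B-1)\ge1.$$

*Step 4: few later samples lie in the well.* By (16) and Lemma 3.3(3), the exploration rounds up to time $T$ have $s_t\ge s:=\Delta/(b\Lambda)$. We apply Lemma 3.2 to those after $t_0$ with $x_t\in W$, taking $M=K_2b\Lambda$. Put $\delta=s/(4M)\asymp\Delta/\Lambda^2$.

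Every $g\in\mathcal G_{t_0}$ has $\|g\|\le1$ and, by Lemma B.1, $\|g\|_\infty\le K_2\Delta$. Lemma A.1(1) provides a polynomial $P_g$, linear in $g$ and of degree $\mathcal O(q)$, with $\|g-\omega P_g\|_\infty\le\delta/2$. Thus $\|P_g\|_\infty\lesssim\Delta$.

As a function of $\vartheta$, $P_g$ is a trigonometric polynomial of degree $\mathcal O(q)$. By Bernstein's inequality, its partial derivatives are $\mathcal O(q\Delta)$. In these coordinates, $W$ is a cube of side $2\pi/(q+1)$. We can therefore divide $W$, independently of $g$, into $\mathcal O((\Delta/\delta)^d)$ cells on each of which $P_g$ varies by at most $\delta/2$.

Let $\Pi g(x)$ be $\omega(x)$ times the value of $P_g$ at the center of the cell containing $x$. This linear map shows that $m_{\mathcal G_{t_0}}(W,\delta)\lesssim\Lambda^{2d}$. Lemma 3.2 bounds the number of rounds in question by
$$K\Lambda^{2d+2}(1+\Lambda^2\epsilon/\Delta^2)\lesssim\Lambda^{2d+4}\,T/N=T/\sqrt N=o(T).$$

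Thus at least $T/2$ samples lie outside $W$ when $T$ is large. Hence
$$R_T\ge\tfrac38T\Delta\asymp\sqrt{\epsilon TN\log N},$$
which is the stated order. ∎

**Proof of Theorem 4.2.** Fix a smooth function $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported in $(-1,1)^d$. By (F1) and scaling,
$$\|\chi((\cdot-y)/h)\|\lesssim h^{-\nu}\qquad\text{for }0<h\le1.\tag{17}$$

*Step 1: every design leaves uncertainty.* Let $Q\subset C$ be a cube with side $h$ and center $y$. Suppose its interior contains $n_Q$ of the first $t\le T$ samples. Lemma B.1 with $g=\chi(2(\cdot-y)/h)$ gives
$$\sigma_t(y)^{-2}\le Kh^{-2\nu}+n_Q/\epsilon.\tag{18}$$
The grid with $1/h=\lceil(2T)^{1/d}\rceil$ has a cube with $n_Q=0$. The grid with $1/h=\lceil(T/\epsilon)^{1/(2\nu+d)}\rceil$ has a cube with $n_Q\le Th^d\le\epsilon h^{-2\nu}$. Hence $\|\sigma_t\|_\infty\ge a_0:=ca$ for all $t\le T$.

*Step 2: the objective.* Define
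$$\psi(x)=c_\psi\sum_{j\ge0}2^{-j\nu}(j+1)^{-2}\chi(2^jx),$$
where $c_\psi$ is chosen so that $\psi(0)=1$. By (17) and the triangle inequality, $\|\psi(\cdot/w)\|\le K_3w^{-\nu}$ for $w\le1$. Put $\Delta_1=2^{-\nu}B/K_3$. For $0<\Delta\le\Delta_1$, let
$$w=(K_3\Delta/B)^{1/\nu}\le\tfrac12,\qquad f=-\Delta\,\psi(\cdot/w),\qquad W=[0,w]^d.$$
Then $\|f\|\le B$ and $r\le\Delta$, with $r=\Delta$ outside $W$.

We next bound the sublevel sets inside the well. Let $x\in W\setminus\{0\}$ have $r(x)\le2\rho$. Choose $j\ge0$ so that the largest coordinate of $x$ lies in $[2^{-j}w,2^{1-j}w)$. The $j$th term of $\psi(x/w)$ vanishes, so
$$c_\psi\Delta\,2^{-j\nu}(j+1)^{-2}\le2\rho.$$
Either $\Delta2^{-j\nu}\le\rho$, or $j+1\lesssim\log(e+\Delta/\rho)$. In both cases, $\Delta2^{-j\nu}\lesssim\rho\log^2(e+\Delta/\rho)$. Since $w^\nu\asymp\Delta$, there is $h\le w$ such that
$$W\cap\{r\le2\rho\}\subset[0,h]^d,\qquad h^\nu\lesssim\rho\log^2(e+\Delta/\rho).\tag{19}$$

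*Step 3: few rounds in the well have a large EI.* Put $\theta=d/(16\nu+8d)$ and $Z^2=\theta\bar L$. For large $T$, we have $\bar L\ge\log T$. Also $Za_0\le\Delta_1$, because $Za\lesssim T^{\beta/2-\nu/(2\nu+d)}\to0$.

Fix $\Delta\in[Za_0,\Delta_1]$ and put $\lambda=\Delta e^{-2Z^2}$. Since $a\ge T^{-\nu/d}$, we have $\log(e+1/\lambda)\lesssim\bar L$. There are thus $\mathcal O(\bar L)$ levels $\rho\ge\lambda/(2b)$. At each of them, $\zeta(\rho/\lambda)^2\lesssim\bar L$, and the cube in (19) has $h^d\rho^{-d/\nu}\lesssim\bar L^{2d/\nu}$. By (3) and Lemma 3.3(2), the number of rounds $T_0<t\le T$ with $x_t\in W$ and $E_t\ge\lambda$ is
$$\lesssim\bar L^{2+3d/\nu}(1+\epsilon/\lambda^2).\tag{20}$$

The choice of $\beta$ gives $\bar L^{2+3d/\nu}\le\sqrt T$. The definition of $a$ gives $\epsilon/a^2\le Te^{-8\theta L}$, so
$$\epsilon/\lambda^2\lesssim(\epsilon/a^2)e^{4\theta L}\le Te^{-4\theta L}.$$
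Since $L\ge\log T$ and $\bar L\le L$, the quantity (20) is $o(T)$.

*Step 4: conclusion.* Suppose that $\|\sigma_{t-1}\|_\infty\ge\Delta/Z$ in every round $T_0<t\le T$. Then all these rounds have $E_t\ge\lambda$, by Lemma E.1. By Step 3, at least $T/2$ samples lie outside $W$. Thus every run satisfies
$$R_T\ge T\Delta/2\qquad\text{or}\qquad\|\sigma_t\|_\infty<\Delta/Z\ \text{ for some }t\le T.\tag{21}$$

For $\Delta=Za_0$, Step 1 excludes the second alternative. Hence $R_T\gtrsim Ta\sqrt{\bar L}$.

For $\Delta=\Delta_1$, the first alternative gives $R_T\gtrsim T\ge\bar L^{d/(2\nu)}$. Under the second, (18) shows that every cube in $C$ of side $KZ^{-1/\nu}$ has a sample in its interior, for a suitable constant $K$. The cube $[\frac12,1]^d$ contains at least $cZ^{d/\nu}$ such cubes with disjoint interiors, and each of these samples costs $\Delta_1$. Again $R_T\gtrsim\bar L^{d/(2\nu)}$.

Taking whichever of the two objectives gives the larger bound proves (6). ∎

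**Proof of Corollary 4.3.** For $\epsilon=T^{-2}$, we have $L=3\log T$ and
$$Ta=\max\big\{T^{\frac{d-\nu}{2\nu+d}},T^{\frac{d-\nu}d}\big\}.$$
Theorem 3.6 gives the upper bounds. The lower bound for every $\epsilon$ follows from (6), since $a\ge T^{-\nu/d}$ and $\bar L\ge\log T$.

Now let round $t$ use the nugget $\epsilon_t=t^{-3}$. Parts 2–4 of Lemma 3.3 use only the model of the current round and the monotonicity of $f_t^+$, so they remain valid. Part 1 becomes $E_t\ge\tau(-B)t^{-2}$. By part 3, an exploration round with $s_t^2\le\epsilon_t$ costs $\mathcal O(t^{-3/2}\sqrt{\log t})$, which is summable.

Split the other exploration rounds into classes as in the proof of Lemma 3.4. The first round $t_1$ of a class has $\epsilon_{t_1}<s_{t_1}^2\le4s^2$. Apply Lemma 3.2 to the realized sample points with the constant nugget $\epsilon_{t_1}$. Its hypotheses hold, because replacing $\epsilon_t$ by $\epsilon_{t_1}\ge\epsilon_t$ cannot decrease the posterior variance in a later round. The factor $1+\epsilon_{t_1}/s^2$ is at most $5$.

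Hence, for these rounds, (3) and the bound by $m$ in (2) hold with the terms containing $\epsilon$ deleted. We may take $\lambda=\tau(-B)T^{-2}$, so that $\zeta^2\lesssim\log T$. The summations in the proof of Theorem 3.6 now give the stated bounds, with $\rho_*=T^{-\nu/d}\sqrt{\log T}$ for Matérn kernels and $\rho_*=1/T$ for the SE kernel. ∎
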